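# No independent prior gives a consistent posterior for the Rician noise level

Claude

*Autonomous unpublished manuscript*

## Abstract

A magnitude image consists of many Rician variables, each with its own signal and all with the same noise level. We ask which prior for the signals makes the posterior of the noise level consistent when the number $m$ of voxels grows and each voxel is observed a fixed number $n\ge2$ of times. For Gaussian data the flat prior does this. We prove that for Rician data no prior with conditionally independent and identically distributed signals does, under a mild continuity and growth condition. The power priors and the joint Jeffreys prior fail at every noise level. We also determine what can be achieved by maximizing an arbitrary smooth sum over voxels. Consistency is impossible for $n=2$, and the best rate is $m^{-1/6}$ for $n\ge3$. The minimax rate is $m^{-1/4}$ for all $n\ge2$, and a Dirichlet process prior attains it up to a factor $\sqrt{\log m}$.

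## 1. Introduction

If a complex signal of modulus $\eta$ is corrupted by independent $N(0,\alpha^2)$ errors in its real and imaginary parts, the modulus $X$ of the result follows the Rician distribution [15]. It is convenient to use the squared observations and the parameters $a=2\alpha^2$ and $u=\eta^2$. The squares of $n$ independent observations have density

$$
f_{a,u}(y)=a^{-n}e^{-(S+nu)/a}\prod_{i=1}^nB\Big(\frac{uy_i}{a^2}\Big),\qquad S=\sum_{i=1}^ny_i,\qquad B(x)=I_0(2\sqrt x)=\sum_{k\ge0}\frac{x^k}{k!^2}. \tag{1}
$$

We call $a$ the noise level and $\rho=\eta^2/\alpha^2=2u/a$ the signal-to-noise ratio.

Likelihood inference for one Rician sample is discussed by Sijbers et al. [18]. Lauwers et al. [13] proposed a power prior. Achire, Ramos and Ramos [1] derived the Jeffreys prior, gave conditions under which these priors yield proper posteriors, and found in simulations that the Jeffreys estimates have little bias. These works concern observations that share one signal. In an image, however, the signal changes between voxels and only the noise level is shared. It is therefore natural to ask which prior for the signal should be used in each voxel.

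This is a problem of the kind introduced by Neyman and Scott [14]. If the phases were recorded, a flat prior on the complex signals would leave the likelihood of the within-voxel contrasts, which is consistent. Priors that remove or reduce the bias in other models were obtained by Lancaster [12] and by Arellano and Bonhomme [2]. Unbiased or nearly unbiased estimating equations are constructed in [3, 6], and Kiefer and Wolfowitz [10] estimate the distribution of the nuisance parameters.

The phenomenon closest to ours occurs in the panel autoregression. There the true parameter is only a local maximum of Lancaster's integrated likelihood, and it becomes an inflection point at a unit root, where the estimators converge at a fourth-root rate; see Dhaene and Jochmans [5] and Kruiniger [11]. Those results concern a particular adjusted likelihood. Slow rates under singular information are studied by Rotnitzky et al. [16]. Casalaina-Martin et al. [4] ask how many replicates a loss function needs in order to recover a given parameter.

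In this paper we exclude all independent priors at once, for every $n\ge2$, although the noise level is identified and has an elementary unbiased estimating equation. We know of no earlier result of this kind for the Rician model. The best attainable rates are as follows.

| Method | $n=2$ | $n\ge3$ |
|---|---|---|
| Posterior under an independent prior | inconsistent | inconsistent |
| Maximizer of a smooth sum over voxels | inconsistent | $m^{-1/6}$ |
| Arbitrary estimator | $m^{-1/4}$ | $m^{-1/4}$ |

Section 2 establishes the last two rows, and Section 3 states the main theorem, which is the first row. Section 4 applies it to the power and Jeffreys priors. Section 5 gives a hierarchical prior that works, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Classical Approach

Throughout, $n\ge2$ is fixed and $Y_1,\dots,Y_m$ are independent vectors with densities $f_{a,u_j}$, where the $u_j$ are unknown constants. The *constant image* $(a,u)$ is the case $u_j=u$ for all $j$. The letter $b$ denotes a candidate value of the noise level.

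Uniform statements refer to $\Theta_m=I\times[0,U]^m$, where $I\subset(0,\infty)$ is a nondegenerate compact interval and $U>0$. Constants denoted by $C$ may change from line to line.

### 2.1. Moment estimator

Put $h_1(y)=(y_1+y_2)/2$ and $h_2(y)=(y_1-y_2)^2/2$. Consider a mixture $f_{a,G}=\int f_{a,u}\,G(du)$, where $G$ has mean $\bar u$. Under it, $h_1$ and $h_2$ have means $\tau_1=a+\bar u$ and $\tau_2=a^2+2a\bar u$, so that

$$
a=\tau_1-\sqrt{(\tau_1^2-\tau_2)_+}. \tag{2}
$$

Let $\hat a$ be obtained from (2) by substituting the averages $m^{-1}\sum_jh_l(Y_j)$.

**Proposition 2.1.** *We have $\sup_{\Theta_m}E|\hat a-a|\le Cm^{-1/4}$, and no estimator has a maximal risk of smaller order.*

*Proof.* Take for $G$ the empirical distribution of the $u_j$. The two averages have means $\tau_1,\tau_2$ and variances $O(1/m)$, which gives the upper bound.

For the lower bound, let $b=\max I$. By Lemma A.1, the $\chi^2$ divergence of $f_{b-u,u}$ from $f_{b,0}$ is $O(u^4)$, because the linear term of the expansion vanishes when $v=-u$. For $u=m^{-1/4}$, the divergence between the two $m$-fold products is therefore bounded. Le Cam's two-point bound [20, Theorem 2.2] completes the proof. ∎

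### 2.2. Maximum likelihood type estimators

Profile, penalized, adjusted and integrated log-likelihoods are all sums over voxels. We treat such sums in general.

**Definition 2.2.** A *criterion of class $k$* is a measurable function $c(y,b)$ on $(0,\infty)^n\times(0,\infty)$ that is symmetric in the coordinates of $y$, is $k$ times continuously differentiable in $b$, and satisfies $|\partial_b^lc|\le C(1+S)^C$ for $0\le l\le k$, locally uniformly in $b$. We write

$$
\Lambda_m(b)=\sum_{j=1}^mc(Y_j,b),\qquad K(a,u;b)=\int c(y,b)f_{a,u}(y)\,dy,\qquad s_b=\partial_bc(\cdot,b).
$$

A differentiable criterion is *trivial* if $s_b=0$ almost everywhere for every $b$.

We fix, for the rest of the paper, an arbitrary number $\rho_0>0$.

**Definition 2.3.** A criterion is *centred* if $K(a,u;b)\le K(a,u;a)$ whenever $a,b>0$ and $0\le 2u/a<\rho_0$.

This condition is necessary for consistency.

**Lemma 2.4.** *If a criterion of class $0$ is not centred, there are a constant image $(a,u)$ with $0<2u/a<\rho_0$, numbers $\delta,\gamma>0$ and a nondegenerate compact interval $J$ such that, almost surely for all large $m$,*

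$$
\sup_{|b-a|\le\delta}\Lambda_m(b)\le\inf_{b\in J}\Lambda_m(b)-\gamma m. \tag{3}
$$

*Proof.* We have $K(a,u;b')>K(a,u;a)$ for some $a,u,b'$. By continuity we may take $u>0$. The uniform strong law gives $\Lambda_m/m\to K(a,u;\cdot)$ uniformly on compact sets. Take small intervals around $a$ and $b'$. ∎

The following property of centred criteria underlies our inconsistency results.

**Proposition 2.5.** *Let $c$ be a centred criterion of class $1$. Then*

$$
\int q(y)s_b(y)f_{b,0}(y)\,dy=0
$$

*for every $b>0$ and every polynomial $q$ of degree at most two. If $n=2$, then $c$ is trivial.*

*Proof.* See Appendix A. ∎

An example shows the mechanism. With $v=a-b$, the function $s_b=h_2-2bh_1+b^2$ has mean $v(v+2u)$, so it is an unbiased estimating function. However, the corresponding criterion has $K(a,u;a)-K(a,u;b)=v^2(u+v/3)$, which is negative once $b>a+3u$. Proposition 2.5 says that with two replicates no other choice avoids this defect.

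**Theorem 2.6.** *Let $c$ be a nontrivial criterion of class $2$.*

*i) If $n=2$, there are a constant image $(a,u)$ and $\delta>0$ such that, almost surely for all large $m$, no global maximizer of $\Lambda_m$ lies within $\delta$ of $a$.*

*ii) If $n\ge3$, there is a constant image $(a,u)$ such that, for every $\delta_m=o(m^{-1/6})$, the probability that a global maximizer of $\Lambda_m$ lies within $\delta_m$ of $a$ tends to zero.*

*iii) Conversely, let $n\ge3$ and take $c(y,b)=\int_0^bs_\beta(y)\,d\beta$, where $s_b$ is the average over all permutations of the coordinates of*

$$
(y_1-b)(y_2-b)(y_3-b)-\tfrac14\big(y_1^3-9y_1^2y_2+12y_1y_2y_3\big).
$$

*Then every maximizer over $\mathbb R$ of the quartic $\Lambda_m$ equals $a+O_P(m^{-1/6})$, uniformly on $\Theta_m$.*

*Proof.* Item i) follows from Proposition 2.5 and Lemma 2.4.

For item ii), Lemma 2.4 allows us to assume that $c$ is centred. Choose $a$ such that $s_a$ is not almost everywhere zero, and take $u=0$. By Proposition 2.5 and Lemma A.1, $Es_b(Y_1)=O(|a-b|^3)$ as $b\to a$. Let

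$$
Z_m(b)=m^{-1/2}\sum_j\{s_b(Y_j)-Es_b(Y_j)\}.
$$

Then

$$
E\sup_{|b-a|\le\delta_m}|Z_m(b)-Z_m(a)|\le\int_{a-\delta_m}^{a+\delta_m}E|Z_m'(b)|\,db\le C\delta_m .
$$

Hence $m^{-1/2}\Lambda_m'(b)=Z_m(a)+o_P(1)$ uniformly for $|b-a|\le\delta_m$. Since $Z_m(a)$ has a nondegenerate normal limit, $\Lambda_m'$ has no zero in this interval with probability tending to one.

For item iii), put $\Omega=a+u$. The first three moments of one squared observation are $\Omega$, $2\Omega^2-u^2$ and $6\Omega^3-9\Omega u^2+4u^3$. Therefore, with $v=a-b$,

$$
\int s_bf_{a,u}=(v+u)^3-u^3=v(v^2+3uv+3u^2),\qquad v^2+3uv+3u^2\ge v^2/4 .
$$

Moreover, $m^{-1/2}(\Lambda_m'-E\Lambda_m')$ is a polynomial in $v$ of degree at most two, whose coefficients have uniformly bounded second moments. Its modulus is thus at most $Z(1+v^2)$, with $EZ^2\le C$. Every zero of $\Lambda_m'$ satisfies $|v|^3\le4Zm^{-1/2}(1+v^2)$. When $8Z<\sqrt m$, this forces $|v|<1$ and then $|v|^3\le8Zm^{-1/2}$. A maximizer exists because the leading coefficient of $\Lambda_m$ is negative. ∎

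## 3. Bayesian Analysis

For $n\ge3$, consistent criteria exist by Theorem 2.6. We now show that none of them comes from a prior.

**Definition 3.1.** An *independent prior* has the form

$$
w(b)\,db\prod_{j=1}^m\pi(du_j\mid b),
$$

where $w$ is positive and continuous on $(0,\infty)$ and the $\pi(\cdot\mid b)$ are measures on $[0,\infty)$. We require that, for each $\varepsilon>0$, the integral $\int e^{-\varepsilon u}\pi(du\mid b)$ be positive, finite and continuous in $b$. Neither $w$ nor $\pi$ depends on $m$.

The measures may be improper, discrete or singular, and no invariance is assumed. In particular, $\pi(\cdot\mid b)$ may be multiplied by any positive continuous function of $b$, which covers corrections for degrees of freedom.

The marginal posterior density of the noise level is

$$
p_m(b)\propto w(b)e^{\Lambda_m(b)},\qquad c(y,b)=\log\int f_{b,u}(y)\,\pi(du\mid b). \tag{4}
$$

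From $1\le B(x)\le e^{2\sqrt x}$ and $2\sqrt{nuS}\le nu/2+2S$ we obtain

$$
b^{-n}e^{-(S+nu)/b}\le f_{b,u}(y)\le b^{-n}e^{(S-nu/2)/b}. \tag{5}
$$

Thus $|c|\le C(1+S)$ locally uniformly in $b$. By the continuity theorem for Laplace transforms, the finite measures $e^{-\varepsilon u}\pi(du\mid b)$ are weakly continuous in $b$. Together with (5), this shows that $c$ is jointly continuous. Hence $c$ is a criterion of class $0$.

**Theorem 3.2.** *For every $n\ge2$, every $\rho_0>0$ and every independent prior, the criterion in (4) is not centred. Consequently, there are a constant image $(a,u)$ with signal-to-noise ratio in $(0,\rho_0)$ and numbers $\delta,\gamma>0$ such that, almost surely for all large $m$, the posterior is either improper or satisfies*

$$
\int_{a-\delta}^{a+\delta}p_m(b)\,db\le e^{-\gamma m}.
$$

*Proof.* The first assertion is proved in Appendix B. The second follows, after reducing $\gamma$, by using (3) to compare the integrals of $we^{\Lambda_m}$ over $[a-\delta,a+\delta]$ and over $J$. ∎

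The idea of Appendix B is to turn Proposition 2.5 into two differential equations for the dependence of the prior on $b$. As $b$ decreases, the first forces the effective signal-to-noise ratio under the prior to be small on average. The second then forces it to grow without bound.

## 4. Objective Priors

Suppose that $c(ty,tb)-c(y,b)$ depends only on $t$. Then $K(a,u;b)-K(a,u;a)$ is unchanged when $a$, $u$ and $b$ are multiplied by the same number. In this case the failure in Theorem 3.2 occurs at every noise level. This applies to both priors studied in [1].

### 4.1. Power prior

Give each voxel the prior $\alpha^{-k}\eta^{\epsilon-1}d\eta$, with $\epsilon>0$ and $k\in\mathbb R$. The choice $k=1+\epsilon$ repeats the prior of [13] in every voxel. For $\epsilon\le0$ the posterior is improper [1].

**Proposition 4.1.** *For every $\epsilon>0$, $k\in\mathbb R$ and $n\ge2$, there is $\rho\in(0,\rho_0)$ such that the posterior is inconsistent, in the sense of Theorem 3.2, at all constant images with signal-to-noise ratio $\rho$.*

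*Proof.* Here $\pi(du\mid b)\propto b^{-k/2}u^{\epsilon/2-1}du$ satisfies Definition 3.1, and $c(ty,tb)-c(y,b)=\{(\epsilon-k)/2-n\}\log t$. ∎

### 4.2. Jeffreys prior

The Fisher information of one observation has entries [1, 8]

$$
I_{\alpha\alpha}=\frac{4(\rho\Psi-\rho+1)}{\alpha^2},\qquad I_{\alpha\eta}=\frac{2\sqrt\rho\,(1-\Psi)}{\alpha^2},\qquad I_{\eta\eta}=\frac{\Psi}{\alpha^2},
$$

where $\Psi=\Psi(\rho)\in(0,1]$, and it is nonsingular for $\rho>0$. Taking a Schur complement in the information matrix of $(\alpha,\eta_1,\dots,\eta_m)$ gives the joint Jeffreys prior

$$
\frac1\alpha\prod_{j=1}^m\frac{\sqrt{\Psi(\rho_j)}}{\alpha}\,\Big(\frac1m\sum_{j=1}^m\zeta(\rho_j)\Big)^{1/2},\qquad \zeta=\frac{(\rho+1)\Psi-\rho}{\Psi}\in(0,1]. \tag{6}
$$

For $m=1$ this is the prior of [1]. For $m>1$ the last factor makes the signals dependent, but too weakly to help.

**Proposition 4.2.** *The conclusion of Proposition 4.1 holds for the prior (6).*

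*Proof.* Without its last factor, (6) is an independent prior with $c(ty,tb)=c(y,b)-n\log t$. Hence (3) holds for this prior at all constant images with some ratio $\rho\in(0,\rho_0)$.

Restoring the factor multiplies $w(b)e^{\Lambda_m(b)}$ by the conditional posterior mean $r_m(b)$ of that factor. Since $x\le\sqrt x\le1$ on $[0,1]$,

$$
\frac1m\sum_jE\{\zeta(\rho_j)\mid Y_j,b\}\le r_m(b)\le1 .
$$

The summands are positive, bounded and continuous in $b$. By the uniform strong law, $\liminf_m\inf_Jr_m>0$ almost surely. Thus the exponential gap in (3) persists. ∎

## 5. A Hierarchical Prior

Consistency returns if the distribution of the signals is learned from the image. Let $b$ have a positive continuous density on $I$. Independently, let $G$ be a Dirichlet process whose base measure is the uniform probability on $[0,U]$. Given $(b,G)$, let the signals be independent with law $G$. Denote this prior by $\Pi$.

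**Theorem 5.1.** *For every $n\ge2$ there is $L<\infty$ such that*

$$
\sup_{\Theta_m}E\,\Pi\big(|b-a|>Lm^{-1/4}\sqrt{\log m}\ \big|\ Y_1,\dots,Y_m\big)\longrightarrow0 .
$$

*Proof.* See Appendix C. ∎

The true signals here are arbitrary constants in $[0,U]$. The proof adapts methods for Gaussian mixtures: moment matching from Ghosal and van der Vaart [7], and the use of the average density for deterministic means from Zhang [21]. Ignatiadis and Kankanala [9] prove posterior contraction for deterministic Gaussian means. The Rician ingredients are (2) and Lemma A.1.

## 6. Conclusions

Posterior propriety and good behaviour on a single Rician sample do not carry over to an image. With a fixed number of replicates, every independent prior is misled about the noise level by some weak constant signal. Three replicates are necessary and sufficient for a smooth sum over voxels to have a consistent maximizer, and even then its worst-case rate is slower than that of a moment estimator. A hierarchical prior recovers the optimal rate up to a logarithmic factor.

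Some questions remain open. Theorem 3.2 gives no lower bound on the error $\delta$ that is uniform over priors. Its proof uses arbitrarily small noise levels and signal-to-noise ratios, so it does not decide what happens when these are known to be bounded away from zero. We also do not know whether the logarithm in Theorem 5.1 is needed.

## Appendix A. Proof of Proposition 2.5

Let $L_k$ be the Laguerre polynomials. The products $L_\kappa(y/b)=\prod_iL_{\kappa_i}(y_i/b)$, for $\kappa\in\mathbb N_0^n$, form an orthonormal basis of $L^2(f_{b,0})$. Define

$$
M_k(v,u)=v^kL_k(-u/v)=\sum_{j=0}^k\binom kj\frac{v^{k-j}u^j}{j!},\qquad M_\kappa=\prod_iM_{\kappa_i}.
$$

In particular, $M_0=1$ and $M_1=v+u$.

**Lemma A.1.** *For $|v|<b/2$ and $u\ge0$,*

$$
\Phi_b(v,u):=\frac{f_{b+v,u}}{f_{b,0}}=\sum_\kappa(-1/b)^{|\kappa|}M_\kappa(v,u)L_\kappa(\cdot/b). \tag{7}
$$

*The series defines a holomorphic $L^2(f_{b,0})$-valued function on $\{|v|<b/2\}\times\mathbb C$, with norm at most $4^ne^{4n|u|/b}$.*

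*Proof.* The Hille–Hardy formula [19, Theorem 5.1] states that, for $|z|<1$,

$$
\sum_kL_k(x)L_k(x')z^k=\frac1{1-z}\exp\Big(-\frac{(x+x')z}{1-z}\Big)B\Big(\frac{xx'z}{(1-z)^2}\Big).
$$

Take $z=-v/b$, $x=-u/v$ and $x'=y_i/b$, and multiply over $i$. This gives (7), with $v=0$ following by continuity. For complex arguments, the inequality $|u|^j/j!\le(b/4)^je^{4|u|/b}$ gives $|M_k|\le(3b/4)^ke^{4|u|/b}$. This proves locally uniform convergence and the bound. ∎

**Lemma A.2.** *The polynomials $M_jM_{d-j}$, $0\le j\le d/2$, are linearly independent. Let $V_d$ be their span. If $H\in V_d$ and*

$$
F(v,u):=\int_0^vH(v',u)\,dv'\ge0\qquad\text{for all }v\in\mathbb R,\ u\ge0,
$$

*then $H=0$.*

*Proof.* We have $\sum_kM_kt^k/k!=e^{vt}B(ut)$. Expand the following symmetric formal series in $t+t'$ and $tt'$:

$$
B(t)B(t')=\sum_{l,r}\beta_{l,r}(t+t')^l(tt')^r,\qquad e^{v(t+t')}B(ut)B(ut')=\sum_{l,r}W_{l,r}(v,u)(t+t')^l(tt')^r .
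$$

This is a change of basis among symmetric forms in $(t,t')$, so the $W_{l,r}$ with $l+2r=d$ span $V_d$. Explicitly,

$$
W_{l,r}=\sum_{j=0}^l\beta_{j,r}\frac{u^{2r+j}v^{l-j}}{(l-j)!},\qquad \partial_vW_{l+1,r}=W_{l,r}.
$$

Setting $t'=-t$ and using $\sum_j(-1)^j\binom{2r}j^2=(-1)^r\binom{2r}r$ gives $\beta_{0,r}=\binom{2r}r/(2r)!^2>0$. Hence the lowest power of $u$ in $W_{l,r}$ is exactly $u^{2r}$. It follows that $\dim V_d=\lfloor d/2\rfloor+1$, which proves independence.

Write $H=\sum_{2r\le d}\gamma_rW_{d-2r,r}$ and put $W=\sum_{2r\le d}\gamma_rW_{d+1-2r,r}$. Then $F=W-W(0,1)u^{d+1}$.

*Case $d$ even.* Suppose $H\ne0$, and let $r$ be the least index with $\gamma_r\ne0$. As $u\downarrow0$,

$$
F(\pm1,u)=\pm\frac{\gamma_r\beta_{0,r}}{(d+1-2r)!}u^{2r}+O(u^{2r+1}).
$$

Thus $F$ takes both signs, a contradiction.

*Case $d$ odd.* Now $u^{d+1}$ is a multiple of $W_{0,(d+1)/2}$. Therefore $F$ is a combination of the $W_{l,r}$ with $l+2r=d+1$, and all these $l$ are even. We use the identity

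$$
\int_0^\infty e^{-u}B(ut)B(ut')\,du=e^{t+t'}B(tt').
$$

Coefficient by coefficient, it is Vandermonde's formula $\binom{j+k}j=\sum_r\binom jr\binom kr$. It gives

$$
\int_0^\infty W_{l,r}(v,u)e^{-u}\,du=\frac{(v+1)^l}{l!\,r!^2}.
$$

For even $l$, the right side has the same value at $v=-2$ and at $v=0$. Consequently,

$$
\int_0^\infty F(-2,u)e^{-u}du=\int_0^\infty F(0,u)e^{-u}du=0 .
$$

Since $F\ge0$, it vanishes on $\{-2\}\times[0,\infty)$. As $F$ is a homogeneous polynomial, $F=0$, and so $H=0$. ∎

**Proof of the proposition.** Let $\hat s_\kappa(b)$ be the coefficients of $s_b$ in the basis $L_\kappa(\cdot/b)$. They are symmetric in $\kappa$ and, by dominated convergence, continuous in $b$. If they all vanish for all $b$, the criterion is trivial and there is nothing to prove.

Otherwise, let $d$ be the least value of $|\kappa|$ for which $\hat s_\kappa(b_0)\ne0$ for some $b_0$, and fix such a $b_0$. We must show that $d\ge3$ and $n\ge3$. Suppose instead that $d\le2$ or $n=2$. Then every $\kappa$ with $|\kappa|=d$ has at most two nonzero entries. By symmetry and the independence in Lemma A.2,

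$$
H=(-1/b_0)^d\sum_{|\kappa|=d}\hat s_\kappa(b_0)M_\kappa
$$

is a nonzero element of $V_d$.

By Lemma A.1, the functions $(v,u)\mapsto\int s_bf_{b+v,u}$ are holomorphic and uniformly bounded on a fixed polydisc, for $b$ near $b_0$. Their Taylor terms of degree less than $d$ vanish, and their terms of degree $d$ tend to $H$ as $b\to b_0$.

Fix $v\in\mathbb R$ and $u\ge0$, put $a=b_0+\delta v$, and let $\delta\downarrow0$. Since $c$ is centred,

$$
0\le K(a,\delta u;a)-K(a,\delta u;b_0)=\int_{b_0}^{a}\Big(\int s_bf_{a,\delta u}\Big)db=\delta^{d+1}\Big(\int_0^vH(v',u)\,dv'+o(1)\Big),
$$

where we substituted $b=a-\delta v'$. Lemma A.2 now gives $H=0$, a contradiction. ∎

## Appendix B. Proof of Theorem 3.2

In this appendix, $E$ denotes expectation when the coordinates of $y$ are independent standard exponential variables. Put

$$
\sigma=y_1+y_2,\qquad D=|y_1-y_2|,\qquad Q=D^2-\sigma^2/3 .
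$$

Given $\mathcal F=(\sigma,y_3,\dots,y_n)$, the variable $D$ is uniform on $[0,\sigma]$. Hence $E(Q\mid\mathcal F)=0$.

For a probability measure $\nu$ on $[0,\infty)$, define

$$
\ell(y)=\log\int\prod_iB(zy_i)\,\nu(dz),\qquad N(y)=\frac{d}{d\tau}\ell(e^\tau y)\Big|_{\tau=0},
$$

and assume that $\ell\le C(1+S)$. The function $e^\ell$ is a power series with nonnegative coefficients and constant term one. Thus $\tau\mapsto\ell(e^\tau y)$ is nonnegative, nondecreasing and convex. In particular, $0\le N(y)\le\ell(ey)$, and $N$ is nondecreasing along rays.

The essential point of the next lemma is that its constant does not depend on $\nu$.

**Lemma B.1.** *Let $A=E(Q\ell)$ and $P=-E(QN)$. Then $A\le0$, $P\ge0$, and*

$$
EN\le E(SN)\le E(S^2N)\le1+C_nP,
$$

*where $C_n$ depends only on $n$.*

*Proof.* The product formula for $I_0$ gives $B(x)=\prod_k(1+x/x_k)$, where the numbers $2\sqrt{x_k}$ are the positive zeros of $J_0$. Therefore

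$$
\varphi(x):=\frac{xB'(x)}{B(x)}=\sum_k\frac{x}{x+x_k}=\sqrt x\,\frac{I_1(2\sqrt x)}{I_0(2\sqrt x)}
$$

is increasing and strictly concave. It satisfies $\varphi(x)\le\sqrt x$, and $\varphi(x)/\sqrt x\to1$ as $x\to\infty$. With the probability measure $\nu_y(dz)\propto\prod_iB(zy_i)\,\nu(dz)$, we have

$$
N(y)=\int\sum_i\varphi(zy_i)\,\nu_y(dz).
$$

*Step 1: monotonicity in $D$.* The product formula gives

$$
B(zy_1)B(zy_2)=B(z\sigma/2)^2\prod_k\Big(1-\frac{D^2z^2}{(2x_k+z\sigma)^2}\Big).
$$

Thus $\ell$ is nonincreasing in $D$ for fixed $\mathcal F$. Its conditional covariance with $D^2$ is nonpositive, so $A\le0$.

Now let $y$ and $y'$ have the same $\mathcal F$, with $D\le D'$. The ratio $(1-D'^2\xi)/(1-D^2\xi)$ is nonincreasing in $\xi\in[0,\sigma^{-2})$, so $d\nu_{y'}/d\nu_y$ is nonincreasing in $z$. Hence $\nu_{y'}$ is stochastically smaller than $\nu_y$. Since $\varphi$ is increasing and concave,

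$$
N(y)-N(y')\ge\int\{\varphi(zy_1)+\varphi(zy_2)-\varphi(zy_1')-\varphi(zy_2')\}\,\nu_y(dz)\ge0. \tag{8}
$$

*Step 2: a lower bound for $P$.* If $D\le\sigma/3$ and $D'\ge2\sigma/3$, concavity shows that the integrand in (8) is at least $\Delta(z\sigma)$, where

$$
\Delta(x)=\varphi(x/3)+\varphi(2x/3)-\varphi(x/6)-\varphi(5x/6).
$$

In this case also $D'^2-D^2\ge\sigma^2/3$. Take $y$ and $y'$ to be conditionally independent copies given $\mathcal F$. The event $D'\ge2\sigma/3$ has conditional probability $1/3$, so

$$
P=E\big[(D'^2-D^2)\{N(y)-N(y')\};\,D<D'\big]\ge\frac19E\Big[\sigma^2\int\Delta(z\sigma)\,\nu_y(dz);\,D\le\sigma/3\Big]. \tag{9}
$$

The function $\Delta$ is continuous and positive on $(0,\infty)$, and

$$
\lim_{x\to\infty}\frac{\Delta(x)}{\sqrt x}=\sqrt{1/3}+\sqrt{2/3}-\sqrt{1/6}-\sqrt{5/6}>0 .
$$

Hence for each $\varepsilon>0$ there is $C_\varepsilon$ such that $\sqrt x\le\varepsilon+C_\varepsilon\Delta(x)$ for all $x\ge0$.

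*Step 3: the moment bounds.* If $y_1$ is the largest coordinate, then $S\le n\sigma$. Symmetry, followed by the monotonicity in (8), gives

$$
E(S^2N)\le nE[S^2N;\,S\le n\sigma]\le3nE[S^2N;\,S\le n\sigma,\ D\le\sigma/3].
$$

On the last event, $\sum_i\varphi(zy_i)\le\sqrt{nzS}\le n\sqrt{z\sigma}$. Using $E\sigma^2=6$ and (9), we obtain

$$
E(S^2N)\le3n^4E\Big[\sigma^2\int\sqrt{z\sigma}\,\nu_y(dz);\,D\le\sigma/3\Big]\le3n^4(6\varepsilon+9C_\varepsilon P).
$$

Choose $\varepsilon=1/(18n^4)$.

Finally, $S$ has the Gamma$(n)$ law and is independent of $y/S$. Since $N$ is nondecreasing along rays, the stochastic ordering of the Gamma laws gives $E(SN)\ge nEN$ and $E(S^2N)\ge(n+1)E(SN)$. ∎

**Proof of the theorem.** Suppose that the criterion in (4) is centred. For $b=e^t$, let $\nu^t$ be the law of $u/b$ under the probability measure proportional to $e^{-nu/b}\pi(du\mid b)$. Denote the corresponding objects above by $\ell_t$, $N_t$, $A(t)$ and $P(t)$. By (1),

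$$
\psi_t(y):=c(e^ty,e^t)=\gamma(t)-S+\ell_t(y),
$$

where $\gamma(t)$ is continuous and does not depend on $y$.

Both $\ell_t$ and $N_t$ are bounded by $C(1+S)$, locally uniformly in $t$. Both are continuous in $t$. For $N_t$ this holds because pointwise convergence of convex functions to a differentiable limit implies convergence of their derivatives.

The criterion need not be differentiable in $b$, so we average it over scales. For a smooth, compactly supported $\omega\ge0$, put

$$
\tilde c(y,b)=\int c(e^\tau y,e^\tau b)\,\omega(\tau)\,d\tau .
$$

Its mean under $f_{a,u}$ is $\int K(e^\tau a,e^\tau u;e^\tau b)\,\omega(\tau)\,d\tau$, so $\tilde c$ is centred. The representation

$$
\tilde c(y,e^x)=\int\psi_t(e^{-x}y)\,\omega(t-x)\,dt
$$

shows that $\tilde c$ is of class $1$, with

$$
\partial_b\tilde c(y,1)=-\int\big\{\omega'(t)\psi_t(y)+\omega(t)(N_t(y)-S)\big\}\,dt .
$$

Apply Proposition 2.5 to $\tilde c$ at $b=1$, with a polynomial $q$ of degree at most two and $Eq=0$. Since $\int\omega'=0$, we get

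$$
\int\big\{\omega'(t)E(q\ell_t)+\omega(t)E[q(N_t-S)]\big\}\,dt=0 .
$$

This holds for every such $\omega$, and both expectations are continuous in $t$. Therefore $E(q\ell_t)$ is continuously differentiable, and

$$
\frac d{dt}E(q\ell_t)=E[q(N_t-S)]. \tag{10}
$$

First take $q=Q$. Since $E(QS)=0$, equation (10) reads $A'=-P$. As $A\le0$ and $P\ge0$,

$$
\int_{-\infty}^0P(t)\,dt=\lim_{t\to-\infty}A(t)-A(0)\le-A(0)<\infty. \tag{11}
$$

Next take $q=S-n$, and put $T(t)=EN_t$. Differentiating the density of $e^\tau y$ at $\tau=0$ shows that $E[(S-n)\ell_t]=T(t)$. Also $E[(S-n)S]=n$. By (10), Lemma B.1 and $n\ge2$,

$$
T'(t)=E(SN_t)-nT(t)-n\le C_nP(t)-1 .
$$

Integrate over $[t,0]$, and use $T(0)\ge0$ and (11). For $t<0$ this yields

$$
|t|+C_nA(0)\le T(t)\le1+C_nP(t),
$$

where the second inequality is again Lemma B.1. Hence $P(t)\to\infty$ as $t\to-\infty$, contradicting (11). ∎

## Appendix C. Proof of Theorem 5.1

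All bounds below are uniform on $\Theta_m$, and $m$ is large. Let $G_m$ be the empirical distribution of the true signals, and put

$$
f_*=f_{a,G_m}=\frac1m\sum_jf_{a,u_j},\qquad R(b,G)=\prod_j\frac{f_{b,G}(Y_j)}{f_*(Y_j)} .
$$

The posterior of $(b,G)$ is proportional to $R\,d\Pi$.

**Prior mass.** Let $\chi^2(b,G)=\int(f_*-f_{b,G})^2/f_{b,G}$ and $\mathcal A=\{\chi\le1/m\}$. By (5), $f_{b,G}\ge e^{-nU/b}f_{b,0}$. Thus, for $b$ near $a$,

$$
\chi(b,G)\le C\Big\|\int\Phi_b(a-b,u)\,G_m(du)-\int\Phi_b(0,u)\,G(du)\Big\|_{L^2(f_{b,0})}. \tag{12}
$$

By Lemma A.1 and Cauchy's estimates, $\Phi_b$ is bounded and Lipschitz for $|v|\le b/4$ and $0\le u\le U$. For the same reason, $\Phi_b(0,\cdot)$ is within $C2^{-k}$ of its Taylor polynomial of degree $k-1$ on $[0,U]$. Take $k=\lceil2\log_2m\rceil$.

By Carathéodory's theorem, some probability measure $G'=\sum_{i\le k}p_i\delta_{z_i}$ on $[0,U]$ has the same first $k-1$ moments as $G_m$. Write $p_i=v_i\prod_{l<i}(1-v_l)$, with $v_i\in[0,1]$ and $v_k=1$. Sethuraman's representation [17] is

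$$
G=\sum_{i\ge1}V_i\prod_{l<i}(1-V_l)\,\delta_{Z_i},
$$

where the $V_i$ and $Z_i/U$ are independent and uniform on $[0,1]$. The event

$$
|b-a|\le m^{-2},\qquad|V_i-v_i|\le m^{-2},\qquad|Z_i-z_i|\le Um^{-2}\quad(i\le k)
$$

has prior probability at least $C^{-1}m^{-4k-2}$. On this event, coupling the first $k$ stopping decisions shows that the weight sequences of $G$ and $G'$ differ by at most $km^{-2}$ in total variation. Hence (12) is at most $Ckm^{-2}\le1/m$. It follows that $\Pi(\mathcal A)\ge e^{-C\log^2m}$.

**Denominator.** For $f=f_{b,G}$ with $(b,G)\in\mathcal A$,

$$
E\sum_j\log_+\frac{f_*}{f}(Y_j)\le m\int f_*\frac{(f_*-f)_+}{f}\le m(\chi^2+\chi)\le2 .
$$

Apply Jensen's inequality with respect to $\Pi(\cdot\mid\mathcal A)$, and then Markov's inequality. With probability tending to one,

$$
\int R\,d\Pi\ge\Pi(\mathcal A)e^{-\log^2m}\ge e^{-C_0\log^2m}. \tag{13}
$$

**Numerator.** Let $\delta=Lm^{-1/4}\sqrt{\log m}$, and let $f=f_{b,G}$ with $|b-a|>\delta$. The right side of (2) is Hölder continuous of order $1/2$ on bounded sets. Therefore $|\int h_l(f-f_*)|\ge c_0\delta^2$ for $l=1$ or $l=2$, with a constant $c_0>0$.

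Put $\tilde h_l=\min(h_l,m^{1/4})$. The third moments of $h_l$ are uniformly bounded, so truncation changes its means by $O(m^{-1/2})=o(\delta^2)$. With $\varepsilon=c_0\delta^2/4$, we can thus choose $l$ and a sign $\varsigma$ such that $\varsigma\int\tilde h_l(f-f_*)\ge2\varepsilon$.

The event

$$
\mathcal E=\Big\{\Big|\frac1m\sum_j\tilde h_l(Y_j)-\int\tilde h_lf_*\Big|\le\varepsilon\ \text{ for }l=1,2\Big\}
$$

does not depend on $(b,G)$. By Chebyshev's inequality, its probability tends to one.

Let $g=\varsigma(\int\tilde h_lf-\tilde h_l)$. Then $\int gf=0$, $\int g^2f\le C_1$ and $|g|\le m^{1/4}$. On $\mathcal E$ we have $\sum_jg(Y_j)\ge m\varepsilon$. For $\lambda=\varepsilon/(2C_1)$ we have $\lambda|g|\le1$, and hence $\int e^{\lambda g}f\le1+C_1\lambda^2$. Independence and the inequality of arithmetic and geometric means give

$$
E[R;\mathcal E]\le e^{-\lambda m\varepsilon}\prod_j\int e^{\lambda g}\frac f{f_*}f_{a,u_j}\le e^{-\lambda m\varepsilon}\Big(\int e^{\lambda g}f\Big)^m\le e^{-m\varepsilon^2/(4C_1)}=e^{-c_1L^4\log^2m},
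$$

where $c_1>0$ does not depend on $L$. Integrate this bound over $\{|b-a|>\delta\}$ and combine it with (13). The theorem follows for any $L$ with $c_1L^4>C_0$. ∎
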